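# Overlap distributions of shallow quantum circuits: universality in higher dimensions and its limits in one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christopoulos, Chan and De Luca predicted that the overlaps of a chaotic many-body state approach the Porter–Thomas law through a one-parameter family, fixed by the spatial dimension and the boundary conditions. We prove the prediction in every dimension $d\ge2$ for Haar-random nearest-neighbour circuits. The result holds at any fixed local dimension, including qubits, and for any schedule that uses each bond at bounded intervals. At the critical logarithmic depth, the histogram of a single circuit converges to Porter–Thomas times a log-normal. In one dimension the prediction is not universal: a ring with Haar gates of two fixed ranges, one sufficiently large, follows this same log-normal law instead of the law predicted for periodic boundaries. We then consider statistically homogeneous chains measured in random local bases, allowing deterministic and Floquet gates. If the second moment is bounded and is reproduced by the mapping to Ginibre matrices, we show that the whole distribution is reproduced. Every limit is then labelled by a Lévy–Khintchine triple describing domain walls, point defects and jumps. In a solvable model at large local dimension, quenched weak links produce the jumps.

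## I. Introduction

The spreading of a wave function over Hilbert space underlies both thermalization and random circuit sampling. Take $N$ qudits of dimension $q$, a circuit $W$ of $t$ layers of two-site gates, and $|\Psi\rangle=W|0\cdots0\rangle$. For a Haar-random state, the overlaps $w_{\bf a}=q^N|\langle{\bf a}|\Psi\rangle|^2$ follow the Porter–Thomas (PT) law, that of a standard exponential variable $w_0$.

Christopoulos, Chan and De Luca [1] asked how this law is reached. They argued that at $t\propto\log N$ the overlap becomes $w_0g$, with an independent factor $g$ equal to one of

$$
\xi_y=e^{\sqrt y\,\mathsf n-y/2},\qquad g^{\rm pbc}_x=\lim_{m,D\to\infty,\ m/D\to x}D^{-m}\|G_1\cdots G_{m-1}\|_2^2 . \tag{1}
$$

Here $\mathsf n$ is standard normal and the $G_i$ are independent $D\times D$ complex Ginibre matrices. The log-normal $\xi_y$ was predicted for open chains and for $d>1$, and $g_x^{\rm pbc}$ for rings. Weak links in Floquet circuits were expected to change only the time scale.

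This picture is supported by moment calculations at large $q$, random tensor networks and numerics [1–4]. For Haar chains at fixed $q$, anticoncentration [5] and the design property [6] hold at logarithmic depth, and convergence to PT in total variation is known at linear and polynomial depth [7,8]. For $d\ge2$, even the order $\Theta(\log N)$ of the anticoncentration depth was established only recently, by Cho et al. [9]. Their result concerns second moments and leaves the crossover law open. Computing all moments would not settle it either, since the log-normal is not determined by its moments.

We consider two geometries of linear size $L$, with $N=L^d$:

- **(a)** the cube or torus in dimension $d\ge2$, with nearest-neighbour edges (set $R=1$);
- **(b)** the ring, with edges of lengths $1$ and $R$, where $R\ge300P$ is fixed.

Each layer applies independent Haar gates on a prescribed matching, and every edge is used in any $P$ consecutive layers. Ordinary brickwork has $P=2d$. For $L$ even and $R$ odd, an example of (b) with $P=4$ couples each even site $u$ successively to $u+1,u-1,u+R,u-R$.

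Let $M_B=q^{|B|}\langle{\bf a}_B|\rho_B|{\bf a}_B\rangle$ be the normalized marginal probability on $B$. The scaling variable is the local quantity

$$
y_t=t^{-2d}\sum_B\operatorname{Var}M_B, \tag{2}
$$

where $B$ runs over the translates of a cube of side $t^2$, intersected with the lattice.

**Theorem 1.** *Fix $q\ge2$, $P$, and geometry (a) or (b). Let $t\to\infty$ with $L\ge t^3$ and $y_t\to y<\infty$. Then:*

1. *$\mathbb E w_{\bf a}^2\to2e^y$.*
2. *$w_{\bf a}\to w_0\xi_y$ in law.*
3. *The histogram $q^{-N}\sum_{\bf a}\delta_{w_{\bf a}}$ of a single circuit converges weakly, in probability, to the same law.*

*Conversely, $y_t$ is bounded whenever $\mathbb Ew_{\bf a}^2$ is. For a spatially periodic schedule on the torus or ring, $y_t=N/N_{\rm Th}(t)$, where $e^{ct}\le N_{\rm Th}(t)\le3(q^2+1)^t$ for some $c>0$ and all large $t$.*

Case (a) proves the prediction for $d>1$. Case (b) contradicts the prediction for rings. Indeed, $g=g_x^{\rm pbc}$ has $\mathbb Eg^2=\cosh x$ and $\mathbb Eg^3=(2+\cosh3x)/3$ [1]. These satisfy the log-normal relation $\mathbb Eg^3=(\mathbb Eg^2)^3$ only at $x=0$. The reason for the failure is that point defects can cost less than domain walls even in one dimension. A related competition governs two-stage thermalization [10].

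Our second result, Theorem 2, determines what replaces the one-parameter family. It needs no randomness in the gates, but assumes random local measurement bases and a condition on two replicas. We prove it first, because one of its tools also enters Theorem 1.

## II. Ginibre ensemble and universality

Let $z_1,\dots,z_N$ be independent uniform unit vectors in $\mathbb C^q$, and set

$$
w=q^N|\langle z_1\cdots z_N|\Psi\rangle|^2,\qquad M_B=q^{|B|}\langle z_B|\rho_B|z_B\rangle .
$$

For Haar circuits the $z_j$ can be absorbed into the gates, so this agrees with Sec. I. Expectations include any randomness of the gates. We write $Z=\mathbb Ew^2$ and $Z_K=\mathbb EM_{K^c}^2$. The orthogonal decomposition in the $z_j$ is

$$
M_B=\sum_{S\subset B}w_S,\qquad w_S=\operatorname{tr}\Big[\rho_S\bigotimes_{j\in S}(q|z_j\rangle\langle z_j|-1)\Big],\qquad \mu(S):=\mathbb Ew_S^2. \tag{3}
$$

With $F$ the swap, $\mathbb E(q|z\rangle\langle z|-1)^{\otimes2}=(qF-1)/(q+1)$. This gives the weight-enumerator identity [11]

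$$
\mathbb E\operatorname{tr}\rho_A^2=q^{-|A|}\sum_{S\subset A}(q+1)^{|S|}\mu(S). \tag{4}
$$

We use a fourth-moment criterion in the tradition of [12,13], proved in Appendix A. Put $\beta=2\sqrt2/3$.

**Lemma 1.** *Let $\phi$ be any vector on $\ell$ qudits, $M=\|\phi\|^2$ and $w=q^\ell|\langle z|\phi\rangle|^2$. Then $\delta:=\mathbb Ew^2-(2-\beta^\ell)M^2\ge0$, and for $s>0$*

$$
\big|\mathbb Ee^{-sw}-(1+sM)^{-1}\big|\le\sqrt{2/\ell}+2s\sqrt\delta .
$$

Let $\mathbb E_K$ average only over $z_j$ with $j\in K$. Applying the lemma conditionally gives

$$
\mathbb E\Big|\mathbb E_Ke^{-sw}-\frac1{1+sM_{K^c}}\Big|\le\sqrt{2/|K|}+2s\sqrt{Z-(2-\beta^{|K|})Z_K}. \tag{5}
$$

Now take a chain with gates of range at most $R$, and let $r=Rt$ be the light-cone radius. Divide it into $m$ *segments* of equal length at least $r$, separated by *windows* of length at least $\ell>3r$. An open chain also has a window at each end. We assume that:

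- the law of the gates is invariant under the translations relating the segments;
- gates in regions more than $r$ apart are independent.

Correlations in time are arbitrary, and the gates may be deterministic.

For a segment $I$, apply only its backward light cone to $|0\cdots0\rangle$, and contract with $q^{|I|/2}\langle z_I|$. The result is a matrix $X_I$ linking the $r$ sites on the left of $I$ to the $r$ sites on its right. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values, $p=\sum_i\lambda_i=M_I$, and $\omega=(p,\lambda)$. The spectra $\omega_1,\dots,\omega_m$ of the segments are independent and identically distributed, with $\mathbb Ep=1$.

Define $\tilde w$ by replacing $q^{|K|/2}|z_K\rangle$ with a standard complex Gaussian vector in every window $K$. Each gate outside the cones acts within one window, and is absorbed by this vector. So on a ring, exactly in law,

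$$
\tilde w=|\operatorname{Tr}(G_1X_1G_2X_2\cdots G_mX_m)|^2 . \tag{6}
$$

An open chain has Gaussian vectors at the two ends instead of the trace. This is the Ginibre mapping. With $a=\mathbb Ep^2$ and $b=\mathbb E\|\lambda\|^2$, Wick's theorem gives

$$
\tilde Z:=\mathbb E\tilde w^2=\begin{cases}(a+b)^m+(a-b)^m,&\text{ring},\\ 2(a+b)^m,&\text{open chain}.\end{cases} \tag{7}
$$

The spectra lie in the Thoma cone

$$
\Omega=\Big\{(p,\lambda):\lambda_1\ge\lambda_2\ge\dots\ge0,\ \sum_i\lambda_i\le p\Big\}\subset\mathbb R\oplus\ell^2 .
$$

Its bounded closed subsets are compact, since $\lambda_i\le p/i$. Let $o=(1,0)$. A sequence of spectral laws has *characteristics* $(x,y,\Pi)$, with $\Pi$ a measure on $\Omega\setminus\{o\}$, if for all $f\in C_c(\Omega)$

$$
m\,\mathbb E[f\|\lambda\|^2]\to xf(o)+\int f\|\lambda\|^2d\Pi,\qquad m\,\mathbb E[f\,(p-1)^2]\to yf(o)+\int f\,(p-1)^2d\Pi. \tag{8}
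$$

Thus $x$ measures the post-measurement purity across a segment (domain walls), $y$ measures the fluctuation of its marginal (point defects), and $\Pi$ records rare large departures from $o$.

**Theorem 2.** *Consider a sequence of rings, or of open chains, as above. The parameters $q,R,t$ may vary. Suppose*

$$
m\to\infty,\qquad m^2/\ell\to0,\qquad \sup Z<\infty,\qquad \limsup\, m(Z-\tilde Z)\le0. \tag{9}
$$

*Then $w$ and $\tilde w$ have the same limit points in law. Every subsequence has a further subsequence with characteristics $(x,y,\Pi)$. Along it, $w\to w_0\,g^{\rm bc}_{x,y,\Pi}$ in law, where the law of the independent factor depends only on the triple and the boundary condition. Without jumps,*

$$
g^{\rm obc}_{x,y,0}=\xi_{x+y},\qquad g^{\rm pbc}_{x,y,0}=\xi_y\,g_x^{\rm pbc}\quad\text{(independent factors)}.
$$

*Proof.* Replace the $m'\le m+1$ windows one at a time, and let $Z^{(i)}$ be the second moment after $i$ replacements. Condition on everything except the vectors $z_j$ in window $i$. A Gaussian window gives exactly $w_0M$, with Laplace transform $(1+sM)^{-1}$ and second moment $2M^2$. By Lemma 1,

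$$
\delta_i:=Z^{(i-1)}-(1-\beta^\ell/2)Z^{(i)}\ge0,
$$

and step $i$ changes the Laplace transform by at most $\sqrt{2/\ell}+2s\sqrt{\delta_i}$. In particular, eventually all $Z^{(i)}\le2Z$. Summing and using Cauchy–Schwarz,

$$
|\mathbb Ee^{-sw}-\mathbb Ee^{-s\tilde w}|\le m'\sqrt{2/\ell}+2s\sqrt{m'(Z-\tilde Z+m'\beta^\ell Z)}\to0 .
$$

Since $a+b=1+\mathbb E\|\omega-o\|^2$, Eq. (7) shows that $m\mathbb E\|\omega-o\|^2$ is bounded. Vague compactness gives subsequences satisfying (8). Proposition 3 in Appendix B identifies the limit of $\tilde w$. ∎

If $Z-\tilde Z\to0$ for each fixed $m$ and $\ell\to\infty$, the conditions in (9) involving $m$ hold when $m$ grows slowly enough. So the main hypothesis is just the Ginibre mapping for two replicas. The random basis matters: Clifford circuits in the computational basis have the Haar value of $Z$ but a different law [14].

## III. Haar-random circuits

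We turn to Theorem 1. Since each site meets a Haar gate, we may take the input to be a Haar-random product state. The standard swap expansion [5,15] reads

$$
q^{2N}\,\mathbb E(|\Psi\rangle\langle\Psi|)^{\otimes2}=\sum_\gamma Q_t(\gamma)F_\gamma,\qquad Q_0(\gamma)=\Big(\frac q{q+1}\Big)^N,
$$

where $F_\gamma$ swaps the two copies on the set $\gamma$. A gate with exactly one endpoint in $\gamma$ causes a *flip*. One endpoint copies the value of the other, and each choice has weight $\eta/2$, where

$$
\eta=\frac{2q}{q^2+1}\le\frac45 .
$$

Other gates do nothing. The same rules define $Q_t^V$ for the circuit restricted to a vertex set $V$. We identify sets with their indicator functions, and use five facts.

**(F1)** The weight of a continuation from a given $\gamma$ is its probability under fair coin tosses, times $\eta^{\#\text{flips}}$. If $\gamma$ has $j$ boundary edges, at least $j/4d$ flips occur in the next $P$ layers. Indeed, an endpoint of each such edge must change by the time that edge is used, and degrees are at most $4d$.

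**(F2)** We have $Z=\sum_\gamma Q_t(\gamma)$ and $Q_t(\gamma)=Q_t(\gamma^c)$. Also $Q_t(A)\le\sum_\gamma Q_t(\gamma)q^{-|\gamma\triangle A|}=\mathbb E\operatorname{tr}\rho_A^2\le1$.

**(F3)** We have $\mathbb EM_B^2=\sum_\gamma Q_t(\gamma)q^{-|\gamma\setminus B|}$. By (3), $\mu$ is therefore obtained from $Q_t$ by deleting each point of $\gamma$ independently with probability $1/q$.

**(F4)** The weights $Q_\tau(\gamma)q^{-|\gamma|}$ are the law of a Markov chain in which a flip enlarges $\gamma$ with probability $1/(q^2+1)\ge\eta^8$. Let $\pi_\tau(u)$ be the probability that $u\in\gamma_\tau$. Then $\pi_0(u)=1/(q+1)$, $\mu(\{u\})=(q-1)\pi_t(u)$, and $\pi_t(u)\ge(q^2+1)^{-(t-\tau)}\pi_\tau(u)$. Hence

$$
y_t\ge\sum_u\mu(\{u\})\ge\tfrac13N(q^2+1)^{-t}. \tag{10}
$$

When $y_t$ is bounded, this gives $N\le\eta^{-9t}$ for large $t$.

**(F5)** Let $\sigma$ be a configuration that is constant along every edge avoiding a set $U$. A sum of the form

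$$
\sum_\gamma Q_t(\gamma)\,\phi(\gamma\cap U)\,q^{-|(\gamma\triangle\sigma)\setminus U|}
$$

is unchanged when the system is restricted to any $V$ containing the $r$-neighbourhood of $U$. Gates outside the backward cone of $U$ can be moved to the end, where they drop out because $\frac\eta2(1+q^{-2})=q^{-1}$. Isolated sites contribute $1$.

Lay down an array of cubes $B$ of side $t^2$, separated by corridors of width $4r$, with a uniformly random shift. On the torus or ring, put the leftover length into one corridor per axis. Let $K$ be the union of the corridors. The cubes have disjoint light cones, so

$$
M_{K^c}=\prod_BM_B,\qquad Z_K=\prod_B(1+\operatorname{Var}M_B), \tag{11}
$$

with independent factors. The average of $\Sigma:=\sum_B\operatorname{Var}M_B$ over shifts is $(1-o(1))y_t$.

**Proposition 1.** *If $y_t$ is bounded, then $\log(Z/2)-y_t\to0$. Moreover, $Z-2Z_K\to0$ and $\Sigma-y_t\to0$ in probability over the shift.*

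**Proposition 2.** *If $y_t$ is bounded, then for any choice of shifts the variables $M_B-1$ satisfy Lindeberg's condition.*

These are proved in Appendices C and D.

*Proof of Theorem 1.* Part 1 is in Proposition 1. Choose shifts along which its other conclusions hold. By Proposition 2, $\sum_B(M_B-1)$ converges in law to a centred normal of variance $y$. Also $\sum_B(M_B-1)^2\to y$ and $\max_B|M_B-1|\to0$ in probability. Hence $\prod_BM_B\to\xi_y$, and (5) gives part 2. Part 3 is proved in Appendix E.

For the converse, $\Sigma\le Z_K\le Z$ for every shift, so $y_t\le(1+o(1))Z$. For periodic schedules, locality makes $y_t/N$ independent of $L$. The bounds on $N_{\rm Th}$ follow from (10) and (C2). ∎

## IV. Random phase model with weak links

Jumps already arise in the solvable model of [1], once its couplings have quenched disorder of the kind studied in [16]. We use a tensor-network realization of its large-$q$ limit.

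Give each site two halves of dimension $D$, so that $q=D^2$. On bond $j$, place a state with one Schmidt weight $e^{-\epsilon_jt}$ and $D-1$ equal remaining weights. As $D\to\infty$, the $k$-replica bond weight between permutations $\sigma,\sigma'$ tends to $e^{-\epsilon_jt[k-n_F(\sigma\sigma'^{-1})]}$, where $n_F$ counts fixed points. This is the transfer matrix of the random phase model in [1].

Let the $\epsilon_j$ be independent, with $\operatorname{Prob}(\epsilon_j<u)=u^\alpha$ on $[0,1]$. Take $t\to\infty$ with $L/t^\alpha\to\theta>0$ and $D/L\to\infty$. Replacing every $\sqrt q\,z_j$ by a Gaussian vector changes $w$ by a factor of mean one and variance $O(L/q)$. So Proposition 3 applies directly to the bond spectra. It gives $x=y=0$, and $\Pi$ is the image of $\theta\alpha u^{\alpha-1}du$ under $u\mapsto(1,(e^{-u},0,\dots))$.

On an open chain, each bond contributes an independent factor $\sum_i\lambda_iE_i$, with $E_i$ standard exponentials. Its $k$th moment is

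$$
1+\sum_{j=2}^k\binom kj\mathsf D_j\,\mathbb Ee^{-j\epsilon t}+O(1/D),
$$

where $\mathsf D_j=\mathbb E(E_1-1)^j$ is the number of derangements. All moments of the product stay bounded, so they pass to the limit:

$$
\mathbb Eg^k=\exp\Big[\theta\,\Gamma(\alpha+1)\sum_{j=2}^k\binom kj\mathsf D_j\,j^{-\alpha}\Big].
$$

In particular $\mathbb Eg^3>(\mathbb Eg^2)^3$, so $g$ is not log-normal. In this model, weak links change the distribution as well as the time scale.

## V. Generalisation and discussion

Theorem 1 gives the full overlap distribution at the anticoncentration threshold in the geometry of two-dimensional sampling experiments. Its single parameter can be read from marginals on regions of polylogarithmic size. In one dimension, the two laws of [1] are the members $(x,0,0)$ of the family in Theorem 2, and the ring of Theorem 1(b) realizes the law $(0,y,0)$.

Three questions remain. We have not verified (9) for any Floquet circuit at fixed $q$. We do not know whether $\Pi\neq0$ can occur under (9) without spatial disorder. Finally, the bound $R\ge300P$ is crude, and we have not located the transition between walls and point defects.

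## Appendix A: Proof of Lemma 1

By scaling, take $M=1$. Given the other vectors, $w$ equals $q\,\mathbb E_jw$ times a variable with tail $(1-u)^{q-1}$ on $[0,1]$. Integration by parts gives

$$
\mathbb E[f(w)-f(0)]=\mathbb E[f'(w)v_j],\qquad v_j=\frac{q\,\mathbb E_jw-w}{q-1}.
$$

Average over $j$, call the result $\bar v$, and take $f(w)=e^{-sw}$. Then

$$
|\mathbb Ee^{-sw}-(1+s)^{-1}|\le\frac s{1+s}\|\bar v-1\|_2 .
$$

By (3), $\bar v=\sum_S\theta(S)w_S$, with $\theta(S)=1-q|S|/((q-1)\ell)$.

Let $\nu(A)=(q/(q+1))^\ell\operatorname{tr}\rho_A^2$. By (4), $\nu$ is obtained from $\mu$ by adding each site to $S$ independently with probability $1/(q+1)$. Its total mass is $\mathbb Ew^2$. The term $S=\emptyset$ gives $\nu\ge\nu_0$, where $\nu_0$ is the Bernoulli law of density $1/(q+1)$. Since the state is pure, $\nu(A)=\nu(A^c)$. So also $\nu\ge\nu_1$, the Bernoulli law of density $q/(q+1)$.

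Now $\sum_A\min(\nu_0,\nu_1)\le\sum_A\sqrt{\nu_0\nu_1}\le\beta^\ell$. Thus the positive measure $\nu'=\nu-\max(\nu_0,\nu_1)$ has mass at most $\delta$. In particular $\delta\ge0$.

The function $\vartheta(A)=[q-(q+1)|A|/\ell]/(q-1)$ has conditional mean $\theta(S)$ given $S$. It satisfies $|\vartheta|\le2$ and $\nu_1(\vartheta^2)=q/((q-1)^2\ell)\le2/\ell$. By Jensen's inequality,

$$
\|\bar v-1\|_2^2=\sum_{S\ne\emptyset}\theta(S)^2\mu(S)\le(\nu-\nu_0)(\vartheta^2)\le(\nu_1+\nu')(\vartheta^2)\le\frac2\ell+4\delta .
$$

Restoring the scale proves the lemma. ∎

## Appendix B: Products of spectra

For finite spectra, let $\omega*\omega'$ be the random spectrum of squared singular values of $\operatorname{diag}(\sqrt\lambda)\,G\operatorname{diag}(\sqrt{\lambda'})$. The operation is commutative in law, by transposition. It is associative by unitary invariance of $G$, and $\mathbb E\,p(\omega*\omega')=pp'$. Adjoin $o$ as a unit.

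Integrating out one Gaussian factor in (6) gives, in law,

$$
\tilde w=w_0\,p(\omega_{\rm bc}*\omega_1*\cdots*\omega_m).
$$

Here $\omega_{\rm bc}=o$ for a ring, and $\omega_{\rm bc}=(1,(1,0,\dots))$ for an open chain. Universality of invariant matrix products in the regime without jumps has been studied in [17]. We need the following form.

**Proposition 3.** *Let the $\omega_i$ be independent finite spectra of law $\mathbb P$. Suppose that $\mathbb Ep=1$, $m\to\infty$, $\sup m\mathbb E\|\omega-o\|^2<\infty$, and (8) holds. Then $p(\omega_{\rm bc}*\omega_1*\cdots*\omega_m)$ converges in law to a limit depending only on $(x,y,\Pi)$ and $\omega_{\rm bc}$. For $\Pi=0$ it is the limit stated in Theorem 2.*

*Proof.* Fix $s>0$ and let $h=(1+sp)^{-1}$. For signed measures with a finite first moment, define

$$
[\sigma]=\sup_{\omega'}\frac{|(\sigma*\delta_{\omega'})(h)|}{1+p'} ,
$$

the supremum being over finite spectra and $o$. Convolution with a probability measure of mean $p=1$ contracts this seminorm.

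Put $\sigma=m(\mathbb P-\delta_o)$. Then $e^\sigma$ is the law of a product with a Poisson($m$) number of factors. As in Chernoff's lemma [18], it follows that $[\mathbb P^{*m}-e^\sigma]\le m^{-1/2}[\sigma]$. For two generators of this form,

$$
e^\sigma-e^{\sigma'}=\int_0^1e^{u\sigma}*e^{(1-u)\sigma'}*(\sigma-\sigma')\,du,
$$

so $[e^\sigma-e^{\sigma'}]\le[\sigma-\sigma']$. It therefore suffices to show that $(\sigma*\delta_{\omega'})(h)/(1+p')$ converges uniformly to a bounded function determined by the triple.

The case $p'=0$ is trivial. Otherwise $p(\omega*\omega')=p'(1+\Delta)$, where

$$
\Delta=p-1+\sum_{i,j}\lambda_i\frac{\lambda'_j}{p'}(E_{ij}-1)\ge-1
$$

and the $E_{ij}$ are independent standard exponentials. This formula makes sense for every $\omega\in\Omega$. Put $\kappa=sp'/(1+sp')$ and $H(\Delta)=(1-\kappa)/(1+\kappa\Delta)\in[0,1]$. Since $\mathbb Ep=1$, we have $(\sigma*\delta_{\omega'})(h)=m\int J\,d\mathbb P$, with

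$$
J(\omega)=\mathbb E[H(\Delta)-H(0)+\kappa(1-\kappa)\Delta]=\mathbb E[\kappa^2\Delta^2H(\Delta)] .
$$

The first expression shows that $J$ is Lipschitz with constant $1+sp'$, and that $J\le1+\|\omega-o\|$. The second shows $0\le J\le\|\omega-o\|^2$. Using $H=1-\kappa-\kappa\Delta H$ and $\mathbb E\Delta^4\le C\|\omega-o\|^4$, it also gives, uniformly in $\omega'$,

$$
J=\kappa^2(1-\kappa)\big[(p-1)^2+\|\lambda\|^2\|\lambda'\|^2/p'^2\big]+O(\|\omega-o\|^3).
$$

Use this expansion near $o$, the linear bound far from $o$, and equicontinuity on the compact region between. By (8), uniformly after division by $1+p'$,

$$
m\int J\,d\mathbb P\to\kappa^2(1-\kappa)\big(y+x\|\lambda'\|^2/p'^2\big)+\int J\,d\Pi .
$$

Thus $\mathbb E(1+sg)^{-1}$ converges for each $s$, where $g$ is the variable in the statement. These transforms determine the law, and $\mathbb Eg=1$ gives tightness.

For $\Pi=0$, compare with a flat spectrum of rank $D$, with $m/D\to x$, multiplied by $\xi_{y/m}$. It has characteristics $(x,y,0)$. On a ring it gives $\xi_yg_x^{\rm pbc}$, and in particular the limit in (1) exists. On an open chain it gives $\xi_y$ times a product of $m$ independent averages of $D$ exponentials, which tends to $\xi_{x+y}$. ∎

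## Appendix C: Dilute defects and proof of Proposition 1

Throughout, $t$ is large. Constants $C$ may depend on $q,d,P,R$ and $\sup y_t$. Distances use the sup norm. Put $\tau_0=\lceil t/2\rceil$, so that at least $t/3P$ blocks of $P$ layers follow time $\tau_0$.

### 1. An a priori bound

If $V$ is connected and $2\le|V|\le jt^{3d}$ with $j\ge1$, then

$$
\sum_\gamma Q^V_{\tau_0}(\gamma)\le2t\,e^j. \tag{C1}
$$

Let $V$ have $E$ edges, and let $T_i$ be the total weight after $iP$ layers. For $0<\rho\le1$, at most $2(e/\rho)^{\rho E}$ configurations have at most $\rho E$ boundary edges. Each has weight at most one, by (F2). Applying (F1) to the others gives

$$
T_{i+1}\le2(e/\rho)^{\rho E}+e^{-c\rho E}\,T_i,\qquad c=\frac{\log(1/\eta)}{4d}.
$$

Take $k=3d+1$, $f_i=2(1+i/i_0)^{-k}$ and $\rho_i=kf_i/(c(i+i_0))$. Then $f_i-c\rho_i\le f_{i+1}$. If the constant $i_0$ is large, also $\rho_i\le1$ and $\rho_i\log(e/\rho_i)\le f_{i+1}$. Since $T_0\le2^{|V|}\le e^{2E}$, induction gives $T_i\le(2i+1)e^{Ef_i}$. Total weight is nonincreasing in time, so (C1) follows.

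For a cube $B$ as in (2), let $V_B$ be a cube of side $3t^2$ in the lattice containing the $t^2$-neighbourhood of $B$. A configuration that is nonconstant at time $t$ has flipped in every block. So (F3), (F5) and (C1) give

$$
\operatorname{Var}M_B\le\sum_{\gamma\neq\emptyset}Q_t^{V_B}(\gamma)q^{-|\gamma\setminus B|}\le2et\,\eta^{t/3P}+q^{-t^2}. \tag{C2}
$$

### 2. Large domains are costly

Write $|\gamma|_*=\min(|\gamma|,|V\setminus\gamma|)$. In a cube with $d\ge2$, the number of boundary edges is at least $|\gamma|_*^{1-1/d}$ [19].

In an interval of geometry (b), $|\gamma|_*>R^2$ forces at least $R$ boundary edges. To see this, suppose that fewer than $R$ nearest-neighbour edges are boundary edges. Then both $\gamma$ and its complement contain a run of $R$ sites. Each residue class modulo $R$ meets both runs, and so contains a boundary edge.

In both geometries, there is therefore a constant $s_0$ such that

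$$
|\gamma|_*>s_0\ \Longrightarrow\ \text{at least }40P\text{ flips in the next }P\text{ layers}. \tag{C3}
$$

In (b), let $V$ be an interval of at most $t^3$ sites. Let $\sigma$ take opposite constant values on two end blocks, each of at least $r$ sites, and let $n(\gamma)$ count the disagreements with $\sigma$ on these blocks. Then

$$
\sum_\gamma Q_t^V(\gamma)q^{-n(\gamma)}\le\eta^{Rt/13P}. \tag{C4}
$$

Indeed, if $|\gamma|_*>R^2$ at all times from $\tau_0$ on, there are at least $Rt/12P$ flips. Otherwise, the number of flips after $\tau_0$ plus $n(\gamma_t)$ is at least $r-R^2$. Now use $q^{-1}\le\eta$, (F1) and (C1).

### 3. The weight of a defect

Partition each axis into intervals of lengths between $r$ and $2r$, and call their products *cells*. A cell is *bad* if it contains an endpoint of a nearest-neighbour boundary edge of $\gamma_t$, and *good* otherwise. Let $U$ and $V$ be the unions of the cells within cell-distance one and two, respectively, of a bad cell. The connected components $V_i$ of $V$ are the *defects*. Let $V_i$ contain $n_i$ bad cells.

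Fix the bad cells and the values $\sigma$ on the good cells. The indicator of this event is at most

$$
\mathbf 1[\text{the prescribed cells are bad}]\;q^{-|(\gamma\triangle\sigma)\setminus U|}.
$$

By (F5), its weight is at most a product $\prod_i\zeta_i$, where $\zeta_i$ is the corresponding sum for the circuit on $V_i$.

Trace the values at the two endpoints of a boundary edge backward through the flips. Such tracing is also used in [9]. The two ancestors always have different values, and they stay within two cells of the bad cell. That region therefore contains a flip in every block of $P$ layers. Each flip is counted by at most $5^d$ bad cells. With $c_1=1/(8P\,5^d)$, (C1) gives

$$
\zeta_i\le2t\,e^{n_i}\eta^{n_it/(3P5^d)}\le\eta^{2c_1n_it}. \tag{C5}
$$

Set $n_0=\lceil12/c_1\rceil$. In (b), a defect with $n_i\le n_0$ is a *wall* if its two end cells have opposite values. Then (C4) also bounds $\zeta_i$. Call a defect *light* if $n_i\le n_0$ and it is not a wall, and *heavy* otherwise.

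There are at most $NC^n$ defects with $n$ bad cells, including the choice of values on their good cells. When a defect is present, these data determine $\sigma$ everywhere. Using $N\le\eta^{-9t}$, $12\le c_1n_0\le13$ and $R\ge300P$, we find

$$
\sum_{\rm light}\zeta\le N,\qquad \sum_{\rm heavy}\zeta\,\eta^{-c_1nt}\le\sum_{n>n_0}NC^n\eta^{c_1nt}+NC^{n_0}\eta^{Rt/13P-13t}\le1 .
$$

Consider the configurations with $k$ light defects and more than $n_0k$ bad cells in heavy ones. Their total weight is at most

$$
e\,N^k\eta^{c_1t(n_0k+1)}\le e\,\eta^{3kt+c_1t},
$$

whose sum over $k\ge0$ tends to zero. Let $\mathbb P^*=Q_t/Z$, and recall that $Z\ge1$. With $\mathbb P^*$-probability tending to one, there are at most $2n_0k$ bad cells.

### 4. Few light defects

Define the *clusters* of a set by linking points at distance at most $2r$. A light defect $V_i$ lies in a box $\Gamma$ of side at most $Cr$. We claim that $\Gamma$ contains a whole cluster of $\gamma_t$ or of its complement.

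The nearest-neighbour boundary edges in $V_i$ meet each plaquette an even number of times. In (b), they are even in number. Noncontractible loops in (a) can be chosen to avoid $\Gamma$. These edges therefore form the boundary of a set $Y$. Since the complement of $\Gamma$ is connected, we may take $Y\subset\Gamma$.

The set $\gamma_t\triangle Y$ has no nearest-neighbour boundary in $V_i$. After complementing $\gamma_t$ if necessary, we have $\gamma_t=Y$ on $V_i$. A point outside $Y$ and within $2r$ of it is within $2r$ of the boundary of $Y$. It then lies in $V_i$, and so is not in $\gamma_t$. Hence the nonempty set $\gamma_t\cap Y$ is a union of clusters of $\gamma_t$, which proves the claim. Each cluster is assigned in this way to at most $C$ defects.

Under the thinning (F3), such a cluster of $\gamma_t$ leaves a cluster of $S$, of diameter at most $Cr$, with probability at least $1/2$. Also $\mu(S\cup S')=\mu(S)\mu(S')$ for sets more than $2r$ apart. So under $\mu/Z$, the expected number of these small clusters is at most

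$$
\sum_{S\ne\emptyset,\ \operatorname{diam}S\le Cr}\mu(S)\le2y_t .
$$

The last inequality holds because each such $S$ lies in at least $t^{2d}/2$ of the cubes in (2). Complement symmetry now gives $\mathbb E^*k\le C$. By step 3, **the number of bad cells is tight under $\mathbb P^*$**.

### 5. The corridors

A given cell meets $K$ for a fraction $o(1)$ of the shifts. Thus, for all but a fraction $o(1)$ of shifts, $K$ avoids every bad cell with $\mathbb P^*$-probability $1-o(1)$. In (a), $K$ is connected, so $\gamma_t$ is then constant on $K$.

In (b), $\gamma_t$ is then constant on each corridor. By (F5), a prescribed pattern of corridor values has weight at most a product over the intervals $B$. The factor is $\mathbb EM_B^2\ge1$ when the two adjacent corridors agree. When they differ, it is bounded by (C4). Since $\prod_B\mathbb EM_B^2\le Z$, nonconstant patterns have total weight at most

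$$
2Z\big[(1+\eta^{Rt/13P})^N-1\big]=o(Z).
$$

In both geometries, (F3) and complement symmetry now give $Z_K/Z=\mathbb E^*q^{-|\gamma_t\cap K|}\to1/2$ for these shifts. By (11) and (C2), $\log Z_K=(1+o(1))\Sigma$.

Markov's inequality shows that one of these shifts has $\Sigma\le2y_t+1$, so $Z$ is bounded. Then $\Sigma\le Z$ is bounded for every shift, and $\Sigma=\log(Z/2)+o(1)$ for most shifts. Averaging over shifts gives $y_t=\log(Z/2)+o(1)$. ∎

## Appendix D: Absence of jumps and proof of Proposition 2

### 1. Large supports are negligible

We show that

$$
\sum_B\ \sum_{S\subset B,\ |S|>\sqrt t}\mu(S)\to0. \tag{D1}
$$

By (F3) and (F5), the inner sum is at most the $Q_t^{V_B}$-weight of $\{|\gamma_t\cap B|>\sqrt t\}$, with the extra factor $q^{-|\gamma_t\setminus B|}$. Split the trajectories according to their behaviour from time $\tau_0$ on.

*Case 1: $|\gamma|_*>s_0$ throughout.* By (C3) there are at least $13t$ flips, so the weight is at most $2et\,\eta^{13t}$.

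*Case 2: $|V_B\setminus\gamma|\le s_0$ at some time.* The number of flips plus $|\gamma_t\setminus B|$ is at least $t^2-s_0$. The weight is at most $2et\,\eta^{t^2-s_0}$.

Both bounds remain negligible after summing over the at most $N\le\eta^{-9t}$ cubes.

*Case 3: all other trajectories.* Let $\tau$ be the last time with $|\gamma_\tau|\le s_0$. Tracing values backward shows that $\gamma_\tau$ meets the $r$-neighbourhood $B'$ of $B$. By (F4), the total weight of such $\gamma_\tau$ is at most

$$
q^{s_0}\sum_{u\in B'}\pi_\tau(u)\le q^{s_0}\eta^{-8(t-\tau)}\sum_{u\in B'}\mu(\{u\}).
$$

The number of later flips is at least $\sqrt t-s_0$. By (C3), it is also at least $40(t-\tau)-40P$. Use the average of these two bounds, and sum over $\tau$ and over the disjoint sets $B'$. By (10), the result is at most $C\eta^{\sqrt t/2}y_t$. This proves (D1).

### 2. A one-gate inequality

Let $e(A)=\|\rho_A-q^{-|A|}\mathbb 1\|_2^2$, so that $e(\emptyset)=0$.

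**Lemma 2.** *Apply a Haar gate to $u\in A$ and $v\notin A$. Let $e_+=e(A\cup\{v\})$ and $e_-=e(A\setminus\{u\})$ before the gate. After it,*

$$
\mathbb Ee(A)=\frac\eta2(e_++e_-),\qquad \mathbb Ee(A)^2\le0.97\,\frac\eta2\,(e_+^2+e_-^2).
$$

*Proof.* Put $D=q^2$. Write

$$
\rho_{A\cup\{v\}}-q^{-|A|-1}\mathbb 1=X_0\otimes\mathbb 1/D+\sum_\alpha O_\alpha\otimes H_\alpha ,
$$

where the $O_\alpha$ are an orthonormal Hermitian basis on $A\setminus\{u\}$ and the $H_\alpha$ are traceless on $\{u,v\}$. Then $\|X_0\|_2^2=e_-$ and $b:=\sum_\alpha\|H_\alpha\|_2^2=e_+-e_-/D$. Let $\mathcal P$ be the orthogonal projection onto operators acting only on $u$. After the gate $U$,

$$
e(A)=e_-/q+q\sum_\alpha\|\mathcal P(UH_\alpha U^\dagger)\|_2^2 .
$$

For traceless Hermitian $H$ of unit norm, let $H'=UHU^\dagger$ and $f(U)=\|\mathcal PH'\|_2^2$. Then $\mathbb Ef=1/(D+1)$, which gives the first identity. Write $\operatorname{Var}f=\chi/(D+1)^2$. We claim $\chi\le1$.

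The function $f$ is a matrix element of $\mathrm{Ad}\otimes\mathrm{Ad}$ on $SU(D)$. It is left-invariant under $SU(q)\otimes SU(q)$. The adjoint representation has no vector fixed by this subgroup, so $f$ has no adjoint component. The other nontrivial constituents have highest weights $(1,1,0,\dots,0,-1,-1)$, $(2,0,\dots,0,-1,-1)$ and its dual, and $(2,0,\dots,0,-2)$. In the Hilbert–Schmidt metric, their Laplace eigenvalues $\sum_i\lambda_i(\lambda_i+D+1-2i)$ are $4D-4$, $4D$ and $4D+4$. Hence

$$
\operatorname{Var}f\le\frac{\mathbb E|\nabla f|^2}{4D-4}.
$$

Write $\mathcal PH'=O\otimes\mathbb 1$. The squared spectral width of $O$ is at most $2\|O\|_2^2=2f/q$. Therefore

$$
|\nabla f|^2=4\big\|[\mathcal PH',H'-\mathcal PH']\big\|_2^2\le\frac8qf(1-f).
$$

Substituting gives $\chi\le2(D-\chi)/(q(D-1))$. That is, $\chi\le2q^2/(q^3-q+2)\le1$.

By Minkowski's inequality, the standard deviation of $e(A)$ is thus at most $\eta b/2$, and

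$$
\mathbb Ee(A)^2\le(\eta/2)^2\big[(e_++e_-)^2+b^2\big].
$$

For $q\ge3$ the bracket is at most $3(e_+^2+e_-^2)$, and $3\eta/2\le0.9$. For $q=2$ it equals $2e_+^2+\frac32e_+e_-+\frac{17}{16}e_-^2$. This form has largest eigenvalue $(49+\sqrt{801})/32<2.42$, and $\eta/2=0.4$. ∎

### 3. Lindeberg's condition

Take $\emptyset\ne S\subset B$ and iterate Lemma 2 backward through the circuit. Gates with both or neither endpoint in $A$ do not change $e(A)$. The two recursions run over the same trajectories of sets, and $e\le1$ in the initial state. A contributing trajectory is always nonempty and stays within distance $r$ of $B$, so it has at least $\lfloor t/P\rfloor$ flips. Together with (4), this gives

$$
\mathbb Ee(S)^2\le0.97^{\lfloor t/P\rfloor}\,\mathbb Ee(S)\le0.97^{\lfloor t/P\rfloor}\,2^{|S|}\operatorname{Var}M_B .
$$

Equation (3) and Cauchy–Schwarz give $|w_S|\le q^{|S|}\sqrt{e(S)}$.

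Let $Y_B$ be the sum of the $w_S$ with $S\subset B$ and $0<|S|\le\sqrt t$. It has $e^{o(t)}$ terms. Therefore

$$
\sum_B\mathbb EY_B^4\le e^{o(t)}\,0.97^{t/P}\,\Sigma\to0 .
$$

By (D1), also $\sum_B\mathbb E(M_B-1-Y_B)^2\to0$. These two estimates imply Lindeberg's condition. ∎

## Appendix E: Self-averaging

Fix $s>0$, and let $\mathcal L=q^{-N}\sum_{\bf a}e^{-sw_{\bf a}}$. We show that $\mathcal L\to\mathbb E(1+s\xi_y)^{-1}$ in probability, which gives part 3 of Theorem 1.

Call a gate *final* if no later gate touches either of its sites. Final gates are disjoint. Following gates forward through the last $P$ layers shows that there is one within distance $RP$ of every site.

Take ${\bf a}$ uniform. Condition on the nonfinal gates and on the outcomes at sites not covered by final gates. Then $f=e^{-sw_{\bf a}}$ is a function of independent uniform points $U_g^\dagger|{\bf a}_g\rangle\in\mathbb{CP}^{D-1}$, one for each final gate $g$, where $D=q^2\ge4$. Let $f=\sum_Tf_T$ be its orthogonal decomposition over sets $T$ of final gates.

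Averaging a mean-zero function over a Haar-random orthonormal basis multiplies its squared $L^2$ norm by at most $2/D\le1/2$. This is because the correlation between two orthogonal directions has eigenvalues $(-1)^k/\binom{k+D-2}k$ for $k\ge1$, the values of the zonal Jacobi polynomials [20]. Each is at most $1/(D-1)$ in modulus.

Let $\bar f$ be the average of $f$ over the final gates contained in $K$. Then

$$
\mathbb E\big(\mathcal L-\mathbb E_{\bf a}\bar f\big)^2\le\sum_{T\text{ containing a gate in }K}2^{-|T|}\,\mathbb Ef_T^2 .
$$

Each gate lies in $K$ for a fraction $o(1)$ of shifts, and $|T|2^{-|T|}\le1$. So the right side tends to zero for most shifts. Choose shifts for which this and Proposition 1 both hold.

Let $K'\subset K$ be the support of the final gates contained in $K$. Then $|K'|\to\infty$, and Lemma 1 gives $Z_K\le Z_{K'}\le Z/(2-\beta^{|K'|})$. Thus

$$
\mathbb E(M_{K'^c}-M_{K^c})^2=Z_{K'}-Z_K\to0 .
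$$

The variable $M_{K'^c}$ does not depend on those gates, and averaging over them includes averaging over the local bases in $K'$. Applying (5) to $K'$ yields

$$
\mathcal L-\mathbb E_{\bf a}\Big(1+s\prod_BM_B({\bf a})\Big)^{-1}\to0\quad\text{in }L^1 .
$$

Finally, take independent uniform strings ${\bf a},{\bf a}'$ for the same circuit. The pairs $(M_B({\bf a}),M_B({\bf a}'))$ are independent over $B$. Their two entries are uncorrelated, because $\mathbb E_{\bf a}M_B({\bf a})=1$ for every circuit. By Proposition 2 and the bivariate central limit theorem, the two products converge to independent copies of $\xi_y$. The last average therefore has vanishing variance, and its mean tends to $\mathbb E(1+s\xi_y)^{-1}$. ∎
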